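# Sharp Dependence Thresholds for Wasserstein Tests of Empirical Measure Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yordanov and Hristov calibrate Wasserstein tests for stationary sequences by a Gaussian limit, which they estimate on a fixed grid. We determine how much dependence the passage from a grid to the real line tolerates. Consider ergodic sequences whose empirical process has summable covariances and a Gaussian limit on every finite grid, the limit being nonzero and integrable on the line. Let their one-point dependence coefficients be $O(a_k)$, with $a_k$ nonincreasing. Under a finite $p$-th moment, the test with known covariance has the correct asymptotic level for all such sequences if and only if $a_k=O(k^{-p/(2p-2)})$ when $2\le p<\infty$, and if and only if $a_k=o(1/k)$ when $1\le p<2$. The plug-in test has a different threshold. For bounded observations, a Bartlett estimator that is consistent on fixed grids gives a valid test on sufficiently fine grids if $a_k=O(1/k)$. For every other rate, and every regularly growing bandwidth of order at most $\sqrt n$, we construct a bounded sequence for which the test with known covariance is valid but the plug-in critical values diverge along a subsequence. When the coefficients are summable, both tests are valid without a moment assumption.

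## 1. Introduction

A Wasserstein test for a time series is computed on the whole state space, but its critical value is simulated on a grid. Suppose that the asymptotic theory is correct on every finite grid and that the Gaussian limit of the statistic is finite. Must the test be valid?

Let $(X_k)_{k\in\mathbb Z}$ be stationary and ergodic, with marginal law $\mu$ and distribution function $F$. Yordanov and Hristov [1] study

$$T_n=\sqrt n\,W_1(\hat\mu_n,\mu)=\int_{\mathbb R}|G_n(t)|\,dt,\qquad G_n=\sqrt n(\hat F_n-F),$$

and the pairwise statistic $T_n'=\sqrt n\,W_1(\hat\mu_n,\hat\mu_n')$, where $\hat\mu_n'$ comes from an independent copy of the sequence. They prove that plug-in critical values are consistent on a fixed grid and leave grid refinement open [1, Remark 3]. Their limit theory comes from Dedecker and Merlevède [5], who use the coefficients

$$\alpha_1(k)=\sup_t\mathbb E\,\bigl|\mathbb P(X_k\le t\mid\mathcal F_0)-F(t)\bigr|,\qquad \mathcal F_k=\sigma(X_i:i\le k).$$

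For independent observations, del Barrio, Giné and Matrán [2] showed that $T_n$ is tight exactly when $\int\sqrt{F(1-F)}<\infty$. Sufficient conditions under dependence are given in [3, 4, 5]. The best one we know in terms of $\alpha_1$ is [5, Proposition 3.1]:

$$\int_0^\infty\Bigl(\sum_{k\ge0}\min\{\alpha_1(k),\mathbb P(|X_0|>t)\}\Bigr)^{1/2}dt<\infty.\tag{1.1}$$

For tails of order $t^{-p}$, $p>2$, and $\alpha_1(k)\asymp k^{-\theta}$, this requires $\theta>p/(p-2)$. Condition (1.1) also guarantees that the Gaussian limit exists, which our question takes as given. The classical sharpness examples [6] do not address this question, since they violate a scalar central limit theorem. Giraudo and Volný [7] exhibit an infinite-dimensional obstruction under mixing, for Hilbert-valued sequences rather than empirical distribution functions.

Our first contribution is the exact threshold for the oracle test, which uses the true covariance. Under a $p$-th moment, $2\le p<\infty$, the critical exponent is

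$$\theta_p=\frac{p}{2p-2}.$$

For $p<2$ the exact condition is $\alpha_1(k)=o(1/k)$. Our second contribution is a lower bound: at rate $o(1/k)$, rare exceedances have asymptotically at least the long-run variance they would have under independence. For summable coefficients, this yields a necessary and sufficient condition in place of (1.1). Our third contribution concerns grid refinement. We justify it for the Bartlett estimator under summable coefficients. For bounded observations and regularly growing bandwidths of order at most $\sqrt n$, we show that $O(1/k)$ is exactly the rate at which fixed-grid consistency suffices.

Section 2 proves the lower bound and the positive results. Section 3 constructs the two examples that make them sharp. On every finite grid, both are functions of geometrically mixing finite Markov chains. Section 4 lists the cases that remain open.

## 2. Main Results

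### 2.1. From Finite Grids to the Real Line

Write $\|\cdot\|$ for the norm of $L^1(\mathbb R)$ and $\|\cdot\|_r$ for that of $L^r(\mathbb P)$. Put

$$\Sigma(s,t)=\sum_{k\in\mathbb Z}\operatorname{Cov}\bigl(\mathbf 1\{X_0\le s\},\mathbf 1\{X_k\le t\}\bigr),\qquad \sigma(t)=\Sigma(t,t)^{1/2},\qquad H=\min(F,1-F).$$

**Definition 1 (Grid regularity).** A stationary ergodic sequence is *grid-regular* if all the series $\Sigma(s,t)$ converge absolutely and the finite-dimensional laws of $G_n$ converge to those of a jointly measurable centered Gaussian process $G$ with covariance $\Sigma$. It is *Markov on grids* if, in addition, each vector process $(\mathbf 1\{X_k\le u_\ell\})_{\ell\le m}$ is a function of a stationary, irreducible, aperiodic finite Markov chain.

A sequence that is Markov on grids satisfies the dependence assumptions of the fixed-grid result [1, Proposition 6], which are those of [11].

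Suppose $0<\int\sigma<\infty$. Then $Z=\|G\|$ is finite. Its distribution function is continuous and strictly increasing on $[0,\infty)$, by log-concavity of Gaussian measures [15]. Let $q_{1-\alpha}$ be its $(1-\alpha)$-quantile. The *oracle tests* of [1] reject when $T_n>q_{1-\alpha}$ and when $T_n'>\sqrt2\,q_{1-\alpha}$, respectively. We call a test *valid* if its null rejection probability tends to $\alpha$ for every $\alpha\in(0,1)$.

Part (a) of the next lemma is a form of the criterion in [8].

**Lemma 1 (Convergence and small balls).** *Let $\zeta_n,\zeta$ be jointly measurable processes on $\mathbb R$.*

*(a) Suppose that $(\zeta_n(t_i))_{i\le r}\Rightarrow(\zeta(t_i))_{i\le r}$ for every $r$ and almost every $(t_1,\dots,t_r)$, and that $\limsup\mathbb E\|\zeta_n\|\le\mathbb E\|\zeta\|<\infty$. Then $\zeta_n\Rightarrow\zeta$ in $L^1(\mathbb R)$.*

*(b) Suppose that $\zeta_n(t)\Rightarrow\mathcal N(0,s(t)^2)$ for every $t$. If $m$ is finite and $0<m\le\int s$, then $\limsup\mathbb P(\|\zeta_n\|\le\varepsilon m)\le4\varepsilon$ for every $\varepsilon>0$.*

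*Proof.* (a) Let $\zeta^R$ be $\zeta$ clipped to $[-R,R]$ and set to zero for $|t|>R$. For $f\in L^1$, the variable $\|\zeta_n^R-f\|-\|f\|$ is an integral over $[-R,R]$ of a continuous function of $\zeta_n(t)$ bounded by $R$. By Fubini's theorem and dominated convergence, all mixed moments of finitely many such variables converge. They therefore converge jointly in law. Moreover,

$$\limsup_n\mathbb E\|\zeta_n-\zeta_n^R\|=\limsup_n\bigl(\mathbb E\|\zeta_n\|-\mathbb E\|\zeta_n^R\|\bigr)\le\mathbb E\|\zeta-\zeta^R\|,$$

which tends to zero as $R\to\infty$. Hence $(\|\zeta_n-f_i\|)_{i\le r}\Rightarrow(\|\zeta-f_i\|)_{i\le r}$. This gives the portmanteau inequality for finite unions of open balls and, by separability, for all open sets.

(b) Choose $0\le f\le s$ with $\int f=m$. If $\|\zeta_n\|\le\varepsilon m$, then $\int f\,\mathbf 1\{|\zeta_n|\le2\varepsilon f\}\ge m/2$. The expectation of this integral has upper limit at most $2\varepsilon m$. Apply Markov's inequality. ∎

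### 2.2. Validity of the Oracle Test

Fix $t$. Let $E_k$ be whichever of $\{X_k\le t\}$ and $\{X_k>t\}$ has probability $H=H(t)$, and put

$$Y_k=\mathbf 1_{E_k}-H,\qquad S_n=Y_1+\dots+Y_n.$$

Then $|S_n|=\sqrt n|G_n(t)|$, and the negative part satisfies $S_n^-\le nH$. Also, $\|\mathbb E(Y_k\mid\mathcal F_0)\|_1\le\min\{\alpha_1(k),2H\}$, and $\alpha_1$ is nonincreasing.

The main step is to bound the fluctuation at a finite time $n$ by the long-run variance. We do this by correlating a long sum with a martingale whose increments over all windows obey a deterministic bound.

**Lemma 2 (Finite-time fluctuations).** *Let the sequence be grid-regular and let $1/2<\theta\le1$. Put*

$$A_n=\sup_{k\ge n}k^\theta\alpha_1(k),\qquad \delta_n=\sum_{k=1}^n\min\{\alpha_1(k),2H\}.$$

*For all $t$, $n\ge1$ and $0<\eta\le1$,*

$$\tfrac12\mathbb E|S_n|=\mathbb ES_n^-\le\sigma\sqrt{n\min(nH,1/4)}+\eta nH+2\delta_n+C_\theta A_nn^{1-\theta}\sqrt{\log(e/\eta)}.\tag{2.1}$$

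*Proof.* Let $B_i=S_{in}-S_{(i-1)n}$, $\mathcal G_i=\mathcal F_{in}$ and $\chi_i=\mathbb P(B_i>0\mid\mathcal G_{i-1})$. Put $\gamma=(1/2+\theta)/2$ and fix $b\ge1$. For $i\ge1$, define recursively

$$\xi_i=I_i\bigl(\mathbf 1\{B_i>0\}-\chi_i\bigr),\qquad I_i=\mathbf 1\bigl\{|\xi_{i-k}+\dots+\xi_{i-1}|\le bk^\gamma\text{ for all }1\le k<i\bigr\}.$$

The $\xi_i$ are martingale differences. Since $\mathbb P(B_i>0)\le nH$, they satisfy $\mathbb E\xi_i^2\le\min(nH,1/4)$. The Azuma–Hoeffding inequality gives

$$\mathbb P(I_i=0)\le2\sum_{k\ge1}e^{-2b^2k^{2\gamma-1}}\le C_\theta e^{-b^2}.$$

Choose $b$ to be a multiple of $\sqrt{\log(e/\eta)}$, depending only on $\theta$, that makes this at most $\eta$.

Every sum of at most $k$ consecutive $\xi_i$ has absolute value at most $2bk^\gamma$. Indeed, take the last index in the window with $I_i=1$. The earlier terms sum to at most $bk^\gamma$ in absolute value, that term is bounded by one, and the later terms vanish.

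For $l\le K$, we bound $\mathbb E[B_l\sum_{i\le K}\xi_i]$ from below. The terms with $i>l$ vanish, and the term $i=l-1$ is at least $-\delta_n$. For $i=l$,

$$\mathbb E[\xi_lB_l]=\mathbb E[I_lB_l^-]+\mathbb E[I_l(1-\chi_l)B_l]\ge\mathbb ES_n^--\eta nH-\delta_n.$$

Group the remaining terms according to $2^r<l-i\le2^{r+1}$, $r\ge0$. The sum of the $\xi_i$ in group $r$ is bounded by $2b2^{r\gamma}$ and is $\mathcal G_{l-1-2^r}$-measurable. Furthermore,

$$\|\mathbb E(B_l\mid\mathcal G_{l-1-2^r})\|_1\le n\alpha_1(2^rn)\le A_nn^{1-\theta}2^{-r\theta}.$$

As $\gamma<\theta$, these groups contribute at most $C_\theta bA_nn^{1-\theta}$ in absolute value. Summing over $l$ and using the Cauchy–Schwarz inequality gives

$$K\bigl(\mathbb ES_n^--\eta nH-2\delta_n-C_\theta bA_nn^{1-\theta}\bigr)\le\|S_{Kn}\|_2\sqrt{K\min(nH,1/4)}.$$

Divide by $K$ and let $K\to\infty$. ∎

**Proposition 3 (Lower bound for rare exceedances).** *Let the sequence be grid-regular with $\alpha_1(k)=o(1/k)$. For every $\varepsilon>0$ there is $h>0$ such that*

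$$\sigma^2(t)\ge(1-\varepsilon)H(t)\qquad\text{whenever }H(t)\le h.$$

*In particular, $\int\sigma<\infty$ implies $\int\sqrt{F(1-F)}<\infty$.*

*Proof.* Fix $0<x<1/4$, put $n=\lfloor x/H\rfloor$, and let $H\downarrow0$. With $\theta=1$ we have $A_n\to0$. For every $c>0$, we have $\delta_n\le2cx+n\alpha_1(\lceil cn\rceil)$, so $\delta_n\to0$.

With probability at least $1-nH$, none of $E_1,\dots,E_n$ occurs. Thus $\mathbb ES_n^-\ge nH(1-nH)$. Taking $\eta=x$ in (2.1) gives

$$x(1-x)\le x\,\sigma/\sqrt H+x^2+o(1).$$

Hence $\sigma/\sqrt H\ge1-2x-o(1)$, and $x$ is arbitrary. ∎

Independent observations show that the constant one is optimal.

**Theorem 4 (Oracle validity).** *Let the sequence be grid-regular. If $\int\sigma=\infty$, then $T_n$ and $T_n'$ tend to infinity in probability. Suppose instead that $\int\sigma<\infty$ and that one of the following holds:*

*(a) $\alpha_1(k)=o(1/k)$;*

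*(b) for some $2\le p<\infty$, $\mathbb E|X_0|^p<\infty$ and $\alpha_1(k)=O(k^{-\theta_p})$.*

*Then $G_n\Rightarrow G$ in $L^1(\mathbb R)$. If also $\int\sigma>0$, both oracle tests are valid.*

*Proof.* The first assertion follows from Lemma 1(b) with $m$ arbitrarily large.

In case (b), $H(t)=o(|t|^{-p})$. In case (a), Proposition 3 and the monotonicity of the tails give the same property with $p=2$, for which $\theta_p=1$. So in both cases $H(t)=o(|t|^{-p})$ and $\alpha_1(k)=O(k^{-\theta})$, where $\theta=\theta_p$.

We claim that, uniformly in $n$ and $t$,

$$\mathbb E|G_n(t)|\le\sigma(t)+r_n(t),\qquad r_n(t)=Cn^{1/2-\theta}\log\bigl(1+n^\theta H(t)\bigr).\tag{2.2}$$

Put $y=n^\theta H$. If $y\le1$, use $\mathbb E|S_n|\le2nH=2n^{1-\theta}y$. If $y>1$, use (2.1) with $\eta=1/y$. Here $\eta nH=n^{1-\theta}$, while $\delta_n\le Cn^{1-\theta}$ for $\theta<1$ and $\delta_n\le C(1+\log y)$ for $\theta=1$. This proves (2.2).

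The exponent $\theta_p$ solves $\theta-1/2=\theta/p$. The substitution $t=n^{\theta/p}u$ therefore gives

$$\int r_n(t)\,dt=C\int\log\bigl(1+n^\theta H(n^{\theta/p}u)\bigr)\,du.$$

The integrand tends to zero for $u\ne0$ and is dominated by the integrable function $\log(1+C|u|^{-p})$. Hence $\int r_n\to0$.

For each $t$, the second moments of $G_n(t)$ are bounded, so $\mathbb E|G_n(t)|\to\mathbb E|G(t)|\le\sigma(t)$. By (2.2) and dominated convergence,

$$\mathbb E\|G_n\|\le\int\min\{\mathbb E|G_n|,\sigma\}+\int r_n\longrightarrow\mathbb E\|G\|.$$

Lemma 1(a) gives $G_n\Rightarrow G$. Thus $T_n\Rightarrow Z$ and, by independence, $T_n'\Rightarrow\sqrt2Z$. ∎

For summable coefficients, grid regularity is automatic. We recall the relevant facts. Suppose $\sum_k\alpha_1(k)<\infty$, and let $Y_k$ be any finite linear combination of centered indicators, with partial sums $S_n$. The series $g_k=\sum_{i\ge1}\mathbb E(Y_{k+i}\mid\mathcal F_k)$ converges in $L^1(\mathbb P)$, and $d_k=Y_k+g_k-g_{k-1}$ is a stationary ergodic martingale difference sequence.

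Since $\mathbb E|S_n|=O(\sqrt n)$, Gordin's theorem, as proved in [9], gives $\mathbb Ed_0^2<\infty$. Hence $S_n/\sqrt n\Rightarrow\mathcal N(0,\mathbb Ed_0^2)$. Since $\sum_kY_0\mathbb E(Y_k\mid\mathcal F_0)$ converges in $L^1(\mathbb P)$, the variables $S_n^2/n$ are uniformly integrable [10, Proposition 1]. With $M_n=d_1+\dots+d_n$, it follows that

$$S_n=M_n+g_0-g_n,\qquad\mathbb Ed_0^2=\lim_n\mathbb ES_n^2/n,\qquad\mathbb E(S_n-M_n)^2=o(n).\tag{2.3}$$

**Corollary 5 (An exact criterion).** *For a stationary ergodic sequence with $\sum_k\alpha_1(k)<\infty$, the following are equivalent: $(T_n)$ is tight; $(T_n')$ is tight; $\int\sigma<\infty$; $G_n$ converges weakly in $L^1(\mathbb R)$.*

*Proof.* The lag-$k$ covariances are bounded by $\alpha_1(|k|)$, and the facts above give finite-dimensional convergence. The limit satisfies

$$\mathbb E(G(t)-G(s))^2\le2\sum_{k\ge0}\min\{2\alpha_1(k),|F(t)-F(s)|\}.$$

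It is thus mean-square continuous outside a countable set and has a measurable version. A summable nonincreasing sequence is $o(1/k)$, so Theorem 4 applies. ∎

**Remark 1.** Condition (1.1) implies both $\sum\alpha_1(k)<\infty$ and $\int\sigma<\infty$, but not conversely. At each time, let an independent coin choose between a binary sequence with $\alpha_1(k)\asymp k^{-2}$ and an independent variable on $[2,\infty)$ with tail of order $t^{-3}$. Then $\sigma^2=F(1-F)$ on $[2,\infty)$, so Corollary 5 gives convergence, whereas (1.1) fails.

### 2.3. Plug-In Calibration on a Refining Grid

**Definition 2 (Plug-in test).** Let $\hat Y_k(t)=\mathbf 1\{X_k\le t\}-\hat F_n(t)$. For a bandwidth $L=L_n$ and weights $w_{n,k}$, the estimator of [1, Definition 3] is

$$\hat\Sigma_n(s,t)=\sum_{a,b=1}^nW_{ab}\hat Y_a(s)\hat Y_b(t),\qquad W_{ab}=\frac{w_{n,|a-b|}}{n-|a-b|}\mathbf 1\{|a-b|\le L\}.$$

A grid $u_1<\dots<u_m$, possibly depending on the data, has *resolution* $\varepsilon_n$ if each interval $[X_k,X_k+\varepsilon_n]$, $1\le k\le n$, contains a grid point. Here $\varepsilon_n$ is nonrandom. Given the data, let $\hat G$ be centered Gaussian on the grid with covariance $\hat\Sigma_n$. Let $\hat q_n$ be the conditional $(1-\alpha)$-quantile of

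$$\hat Z_n=\sum_{\ell<m}(u_{\ell+1}-u_\ell)|\hat G(u_\ell)|.$$

The plug-in tests replace $q_{1-\alpha}$ by $\hat q_n$.

The grid of order statistics has resolution zero. The Bartlett weights $w_{n,k}=(1-k/L)(1-k/n)$ make $\hat\Sigma_n$ positive semidefinite [12]. For other weights, we allow any positive semidefinite replacement that does not decrease the diagonal, such as the removal of negative eigenvalues [13].

The estimator depends on second moments, so (2.2) no longer suffices. Return to the sums $S_n$ at a single threshold $t$, and put $V(t)=\sup_n\mathbb ES_n^2/n$.

**Lemma 6 (Finite-time variances).** *Let the sequence be grid-regular.*

*(a) If $\kappa=\sum_{k\ge1}\alpha_1(k)<\infty$, then $V\le9\sigma^2+24\kappa H$.*

*(b) If $\alpha_1(k)\le A/k$ for all $k\ge1$, then $\sqrt V\le\sigma+C\sqrt A$, with $C$ universal.*

*Proof.* (a) Use (2.3), writing $S=S_n$ and $M=M_n$. We have $\mathbb E|g_0|\le\kappa$ and $\mathbb EM^2=n\sigma^2$. The inequality $(S^-)^2\le S^-|M|+nH|g_0-g_n|$ gives

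$$\mathbb E(S^-)^2\le n\sigma^2+4n\kappa H.\tag{2.4}$$

For the positive part, let $\phi(x)=\int_0^x\min(|y|,n)\,dy$. Its derivative is bounded and 1-Lipschitz. Also, $\phi(x)-\phi(x-s)\ge s^2/4$ for all $x$ and $0\le s\le n$. Since $g_n=(g_0+M+S^-)-S^+$,

$$\tfrac14(S^+)^2\le\phi(g_0)-\phi(g_n)+\phi'(g_0)(M+S^-)+\tfrac12(M+S^-)^2.$$

The first difference has mean zero by stationarity, and $\mathbb E[\phi'(g_0)M]=0$. Therefore

$$\tfrac14\mathbb E(S^+)^2\le n\kappa H+n\sigma^2+\mathbb E(S^-)^2.$$

Combine this with (2.4).

(b) Repeat the correlation argument of Lemma 2 with $\xi_i=B_i-\mathbb E(B_i\mid\mathcal G_{i-1})$. Write $\mathbb E\xi_i^2=\mathbb E\xi_iB_i=nu^2$. As $|Y_k|\le1$, we have $\|\mathbb E(Y_k\mid\mathcal F_0)\|_s\le(A/k)^{1/s}$ for $s\ge1$. In particular, $\|\mathbb E(B_l\mid\mathcal G_{l-1})\|_2\le2\sqrt{An}$, so the term $i=l-1$ is bounded by $2nu\sqrt A$.

Since $|\xi_i|\le n$, Burkholder's inequality bounds the $L^4$ norm of the sum in group $r$ by $C2^{r/2}n^{3/4}u^{1/2}$. On the other hand,

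$$\|\mathbb E(B_l\mid\mathcal G_{l-1-2^r})\|_{4/3}\le A^{3/4}n^{1/4}2^{-3r/4}.$$

Apply Hölder's inequality, sum over $r$ and $l$, and let $K\to\infty$. We obtain

$$u^2\le u\sigma+2u\sqrt A+CA^{3/4}u^{1/2}.$$

If $u\ge\sqrt A$, the last term is at most $Cu\sqrt A$. Hence $u\le\sigma+C\sqrt A$ in all cases. Finally, $\|S_n\|_2\le\sqrt n(u+2\sqrt A)$. ∎

**Theorem 7 (Plug-in validity).** *Let the sequence be grid-regular with $0<\int\sigma<\infty$. Use the Bartlett weights with $L_n\to\infty$ and $L_n/n\to0$, and grids of resolution $o(n^{-1/2})$. Assume one of the following:*

*(a) $\sum_k\alpha_1(k)<\infty$;*

*(b) $X_0$ is bounded, $\alpha_1(k)=O(1/k)$, and $\hat\Sigma_n$ is consistent on every fixed grid.*

*Then $\hat q_n\to q_{1-\alpha}$ in probability, and both plug-in tests are valid.*

*Proof.* Define a seminorm on $\mathbb R^n$ by

$$Q(y)^2=y^\top Wy=\frac1{nL}\sum_I\Bigl(\sum_{k\in I\cap[1,n]}y_k\Bigr)^2,$$

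where $I$ runs over the intervals of $L$ consecutive integers. At most $2n$ of them meet $[1,n]$. Thus, for a stationary sequence $y$,

$$\mathbb EQ(y)^2\le\frac2L\max_{m\le L}\mathbb E(y_1+\dots+y_m)^2,\qquad\text{and also}\qquad Q(\mathbf 1)^2\le L.\tag{2.5}$$

We first show that fixed-grid consistency holds in case (a). Let $Y$ be a linear combination as in (2.3). By (2.3) and (2.5), both $Q(\bar Y\mathbf 1)$ and $Q(Y-d)$ tend to zero in $L^2$. Truncating and recentering $d_k$ gives bounded stationary martingale differences $d_k'$ with $\|d_0-d_0'\|_2$ arbitrarily small, and $\mathbb EQ(d-d')^2\le2\|d_0-d_0'\|_2^2$. The diagonal part of $Q(d')^2$ converges to $\mathbb E(d_0')^2$ by the ergodic theorem. The off-diagonal part is a sum of martingale differences with total variance $O(L/n)$. Hence $Q(Y-\bar Y\mathbf 1)^2\to\mathbb Ed_0^2$ in probability, and polarization gives consistency.

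Now consider either case, and put $\hat\sigma_n(t)=\hat\Sigma_n(t,t)^{1/2}$. By (2.5), $\|\hat\sigma_n(t)\|_2\le3\sqrt{V(t)}$. The function $\sqrt V$ is integrable. In case (a) this follows from Lemma 6(a) and Proposition 3. In case (b) it follows from Lemma 6(b), since $V$ has bounded support. Uniform integrability and dominated convergence give $\mathbb E\int|\hat\sigma_n-\sigma|\to0$.

Realize the Gaussian vector as the restriction of the dependent multiplier process [14]

$$\hat G(t)=n^{-1/2}\sum_{k=1}^n(\zeta_k-\bar\zeta)\mathbf 1\{X_k\le t\}.$$

Here the $\zeta_k$ are jointly Gaussian, centered and independent of the data, with covariances $(1-|a-b|/L)_+$. Every subsequence has a further subsequence along which, almost surely, $\hat\Sigma_n\to\Sigma$ almost everywhere on $\mathbb R^2$ and $\hat\sigma_n\to\sigma$ both almost everywhere and in $L^1(\mathbb R)$. Lemma 1(a) applies conditionally along it. So the conditional law of $\|\hat G\|$ converges in probability to the law of $Z$.

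Finally, $\hat Z_n$ is the value of $\|\hat G\|$ after each observation is rounded up to the grid. Therefore

$$\bigl|\hat Z_n-\|\hat G\|\bigr|\le\varepsilon_nn^{-1/2}\sum_k|\zeta_k-\bar\zeta|,$$

and the right side has mean at most $2\varepsilon_n\sqrt n\to0$. The quantiles thus converge, and Theorem 4 gives validity. ∎

## 3. Counterexamples

Throughout this section, $(a_k)$ is positive and nonincreasing. We extend the notation by $\theta_\infty=1/2$ and $\theta_p=1$ for $p<2$. Both examples superpose nearly cancelling fluctuations on widely separated time scales, a familiar device in the limit theory of mixing sequences (compare [7]). The first also runs one process at the times marked by another, as in constructions of Bradley [16].

### 3.1. Known Covariance

Fix integers $D,N\ge1$ and put $h=1/(2N)$. Generate a binary word as follows.

1. Choose an offset $O$ uniformly in $\{1,\dots,N\}$. Among the positions $1,\dots,2DN$, call $O,O+N,\dots,O+(2D-1)N$ the *slots*.
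2. Choose $\Theta$ uniformly in $[0,1]$. Given $\Theta$, let $z_1,\dots,z_D$ be independent Bernoulli$(\Theta)$ variables. Fill the slots with $z_1,\dots,z_D,1-z_1,\dots,1-z_D$ and the other positions with zeros.
3. With probability $1/2$, append one independent Bernoulli$(h)$ letter.

The *selector* $(\xi_i)$ is the stationary concatenation of independent such words. Its state $s_i$ consists of the current word and the position in it. This finite Markov chain is irreducible. It is aperiodic because the two word lengths are coprime.

**Lemma 8 (Properties of the selector).**

*(a) Any $m$ consecutive letters contain at least $D\bigl(m/(2DN+1)-2\bigr)$ ones.*

*(b) $\mathbb E(\xi_m\mid s_0)=h$ for $m>2DN$.*

*(c) The long-run variance of $(\xi_i)$ is positive and at most $h^2/2$.*

*(d) For $m>2DN$ and $u\ge1$,*

$$\sup_x\mathbb P\bigl(|\xi_1+\dots+\xi_m-x|\le u\bigr)\le10\sqrt{u/D}.$$

*Proof.* Each word contains at least $D$ ones, which gives (a). Given the length of a word, each of its letters has mean $h$. An index $m>2DN$ lies beyond the word containing index zero, so (b) follows.

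The centered sum over a word comes only from the appended letter and has variance $h(1-h)/2$. The long-run variance is this number divided by the mean word length, which is at least $1/h$. This gives (c).

For (d), condition on everything except the variables $\Theta,z_1,\dots,z_D$ of the word containing index $m$. Let $r$ be the number of its slots up to index $m$. The sum of any $i$ of the $z$'s is uniform on $\{0,\dots,i\}$. Hence $\xi_1+\dots+\xi_m$ is conditionally uniform on $\nu=\min(r,2D-r)+1$ consecutive integers.

For a given offset, each value of $r$ corresponds to at most $N+1$ positions. By stationarity, it has probability at most $(N+1)/(2DN)\le1/D$. The probability in (d) is therefore at most

$$\frac2D\sum_{\nu=1}^{D+1}\min\Bigl(1,\frac{3u}\nu\Bigr)\le\frac2D\sum_{\nu=1}^{D+1}\sqrt{\frac{3u}\nu}\le10\sqrt{u/D}.\qquad∎$$

**Theorem 9 (Failure of the oracle test).** *Let $1\le p\le\infty$ and $\varepsilon>0$. Suppose that $\limsup k^{\theta_p}a_k=\infty$ if $p\ge2$, and that $\limsup ka_k>0$ if $p<2$. There is a sequence, Markov on grids, with*

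$$X_0\in L^p,\qquad\alpha_1(k)=O(a_k),\qquad0<\int\sigma<\infty,$$

*and there are $n_j\to\infty$ such that, for every $x$,*

$$\liminf_j\mathbb P(T_{n_j}>x)\ge1-\varepsilon,\qquad\liminf_j\mathbb P(T_{n_j}'>x)\ge1-\varepsilon.$$

*For $p\ge2$ one may take $\varepsilon=0$.*

*Proof.* We may assume $p>1$. Write $\theta=\theta_p$.

*Step 1: nested selectors.* Take independent stationary selectors $\xi^{(j)}$ with parameters $D_j$ and $N_j\ge2^j$, to be chosen below. Put $h_j=1/(2N_j)$, $H_0=1$ and $H_j=h_1\cdots h_j$. For $k\ge0$, define

$$\eta_k^{(0)}=1,\qquad C_j(k)=\sum_{i=1}^k\eta_i^{(j)},\qquad\eta_k^{(j)}=\eta_k^{(j-1)}\,\xi^{(j)}_{C_{j-1}(k)}.$$

Thus selector $j$ advances only when level $j-1$ shows a one.

By Lemma 8(a), $C_j(k)\ge h_je^{-1/(2N_j)}C_{j-1}(k)-2D_j$. Since $\prod_je^{-1/(2N_j)}>1/2$, there are nonrandom $k_j$, depending only on the parameters of the first $j$ selectors, such that

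$$C_j(k)\ge H_jk/2\qquad\text{for }k\ge k_j.\tag{3.1}$$

The current states of the first $j$ selectors form a finite Markov chain. Conditioning on the lower levels and using induction shows that the product of the stationary laws is invariant. By (3.1), the same induction shows convergence to this law from every initial state. The law has full support, so the chain is irreducible and aperiodic. We may therefore extend the whole system to a stationary process on $\mathbb Z$. It is ergodic because the first $j$ levels are ergodic for every $j$. Also, $\mathbb E\eta_k^{(j)}=H_j$.

Let $\sigma_j^2$ be the long-run variance of $\eta^{(j)}$. The two terms on the right of

$$C_j(n)-nH_j=\sum_{i=1}^{C_{j-1}(n)}(\xi_i^{(j)}-h_j)+h_j\bigl(C_{j-1}(n)-nH_{j-1}\bigr)$$

are orthogonal, since the first is centered given the lower levels. Lemma 8(c) gives $0<\sigma_j^2\le h_j^2(1/2+\sigma_{j-1}^2)$. By induction from $\sigma_0=0$,

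$$0<\sigma_j\le h_j.\tag{3.2}$$

*Step 2: parameters.* Put $\lambda_j=16^j$ if $p\ge2$. If $p<2$, let $\lambda_j=\lambda\ge16$ be a constant with $40/\sqrt\lambda\le\varepsilon$. By hypothesis, there is $c>0$ such that, for each $j$, infinitely many $n$ satisfy $a_n\ge c\lambda_jn^{-\theta}$.

Given the earlier levels, choose such an integer $n_j>\max(n_{j-1},k_{j-1})$, with $n_0=0$. Let $N_j$ be the least positive integer for which $H_j\le\lambda_jn_j^{-\theta}$, and put $D_j=\lfloor n_jH_j/4\rfloor$. Take $n_j$ so large that $N_j\ge2^j$ and $H_j^{1-1/p}\le H_{j-1}$. Then

$$\tfrac12\lambda_jn_j^{-\theta}\le H_j\le\lambda_jn_j^{-\theta},\qquad D_j\ge n_jH_j/8\ge\lambda_j/16.\tag{3.3}$$

Put $\Delta_j=2^{-j}H_j^{-1/p}$. If $p<2$, also require $\Delta_j/\sqrt{n_j}\ge j$, which holds for large $n_j$ because $H_j\le\lambda/n_j$. By (3.1),

$$C_{j-1}(k)\ge N_jH_jn_j>2D_jN_j\qquad\text{for }k\ge n_j.\tag{3.4}$$

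*Step 3: the sequence.* Define $X_k=\sum_{j\ge1}\Delta_j\eta_k^{(j)}$. Then $\|X_0\|_p\le\sum_j\Delta_jH_j^{1/p}=1$. The levels are nested, so

$$\mathbf 1\{X_k>t\}=\eta_k^{(j)}\qquad\text{for }\sum_{i<j}\Delta_i\le t<\sum_{i\le j}\Delta_i.$$

For all other $t$ the indicator is constant. The sequence is thus Markov on grids, with a piecewise constant Gaussian limit. By (3.2),

$$0<\int\sigma\le\sum_j\Delta_jh_j=\sum_j2^{-j}\frac{H_j^{1-1/p}}{H_{j-1}}\le1.$$

By (3.4), Lemma 8(b) and induction on $j$, the conditional mean of $\eta_k^{(j)}$ given all states up to time zero equals $H_j$ for $k\ge n_j$. For smaller $k$, its $L^1$ distance from $H_j$ is at most $2H_j$. Consequently,

$$\alpha_1(k)\le\sup_{j:\,n_j>k}2H_j\le2a_k/c.$$

*Step 4: the statistics.* Restrict the integrals defining $T_{n_j}$ and $T_{n_j}'$ to the $j$-th interval. This gives

$$T_{n_j}\ge\frac{\Delta_j}{\sqrt{n_j}}|C_j(n_j)-n_jH_j|,\qquad T_{n_j}'\ge\frac{\Delta_j}{\sqrt{n_j}}|C_j(n_j)-C_j'(n_j)|,$$

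where $C_j'$ belongs to the second trajectory. Condition on that trajectory and on the lower levels of the first. By (3.4) and Lemma 8(d), for $u\ge1$ each statistic exceeds $\Delta_ju/\sqrt{n_j}$ with probability at least $1-10\sqrt{u/D_j}$.

If $p<2$, take $u=1$. The threshold is at least $j$, and the probability is at least $1-40/\sqrt\lambda\ge1-\varepsilon$.

If $p\ge2$, take $u=D_j/j\ge1$. The probability is at least $1-10/\sqrt j$. Since $\theta(1-1/p)=1/2$, (3.3) gives

$$\frac{\Delta_jD_j}{j\sqrt{n_j}}\ge\frac{2^{-j-3}}jH_j^{1-1/p}\sqrt{n_j}\ge\frac{2^{-j-3}}j\sqrt{\lambda_j/2}\longrightarrow\infty.\qquad∎$$

Theorems 4 and 9 together give the threshold.

**Corollary 10 (Exact threshold for the oracle test).** *Let $1\le p<\infty$. Consider all grid-regular sequences with $\mathbb E|X_0|^p<\infty$, $0<\int\sigma<\infty$ and $\alpha_1(k)=O(a_k)$. Each of the two oracle tests is valid throughout this class if and only if*

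$$a_k=o(1/k)\quad(p<2),\qquad\qquad a_k=O\bigl(k^{-p/(2p-2)}\bigr)\quad(p\ge2).$$

### 3.2. Estimated Covariance

The next example has long excursions that cancel exactly. They have a negligible effect on the statistic, but the covariance estimator does not look at lags long enough to see the cancellation.

**Theorem 11 (Failure of the plug-in test).** *Suppose $\limsup ka_k=\infty$. Fix a bandwidth sequence with $L_n\to\infty$, $L_n=O(\sqrt n)$ and $L_{n+1}=O(L_n)$. Fix weights in $[0,1]$ such that, for some $c>0$, $w_{n,k}\ge1/2$ whenever $k\le cL_n$. Fix also a resolution $\varepsilon_n\to0$. There is a sequence with values in $[0,1]$, Markov on grids, such that:*

*(a) $\alpha_1(k)\le a_k$ for $k\ge1$, $G_n\Rightarrow G$ in $L^1(\mathbb R)$, and both oracle tests are valid;*

*(b) along some subsequence $(n_j)$, $\hat q_{n_j}\to\infty$ in probability for all grids of resolution $\varepsilon_{n_j}$.*

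The admissible weights include the Bartlett window and the trapezoidal flat-top window used in [1].

*Proof.* We may assume $c\le1/2$. Put $x_j=1-2^{-j}$, $\beta_j=2^{-j-1}$ and $v_j=64^j$.

*Step 1: the sequence.* Layer $j$ will use $L=L_{n_j}$. A *wave* is the word $1^L0^L(-1)^L0^L$, where powers denote repetition, multiplied by a fair random sign. Let $\omega^{(j)}$ be the stationary concatenation of independent words, each a wave with probability $v_j/L^2$ and a single zero otherwise. Take the layers to be independent.

Let $J_k$ be independent of each other and of the layers, with $\mathbb P(J_k=j)=2^{-j}$ for $j\ge1$. Given all these variables, let the $\xi_k$ be independent Bernoulli$((1+\omega_k^{(J_k)})/2)$ variables. Define $X_k=x_{J_k+\xi_k}$. For $x_j\le t<x_{j+1}$,

$$\mathbf 1\{X_k>t\}=\mathbf 1\{J_k>j\}+\mathbf 1\{J_k=j\}\xi_k=3\beta_j+\beta_j\omega_k^{(j)}+e_k.\tag{3.5}$$

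Given the layers, the $e_k$ are independent, centered and bounded by one. The process (3.5) depends only on layer $j$ and independent noise. Each layer is driven by an irreducible aperiodic finite chain, so the sequence is ergodic and Markov on grids. Partial sums of $\omega^{(j)}$ are bounded by $2L$. Hence $\sigma^2(t)=\mathbb Ee_0^2\in(0,1/4]$ on this interval, and $0<\int\sigma<\infty$.

Time zero lies in a wave with probability at most $4v_j/L$, and later waves have independent signs. Threshold $x_j$ therefore contributes at most $4v_j/L$ to $\alpha_1(k)$ for $1\le k<4L$, and nothing for $k\ge4L$.

We have $\limsup_nL_na_{4L_n}=\infty$. To see this, take $k$ with $ka_k$ large and the last $n$ with $4L_n\le k$, and use $k<4L_{n+1}=O(L_n)$. We can thus choose $n_j$ arbitrarily large subject to

$$4v_j/L\le\min\{a_{4L},(4L)^{-2/3}\}.$$

Then $\alpha_1(k)\le\min(a_k,k^{-2/3})$. Theorem 4 with $p=4$ proves (a).

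*Step 2: the estimator at one threshold.* Fix $j$ and drop it from $\beta$, $v$ and $\omega$. Let $n\to\infty$, with the layer built from $L=L_n$. By (3.5),

$$\hat\Sigma_n(x_j,x_j)=(\beta\omega+e-\bar y\mathbf 1)^\top W(\beta\omega+e-\bar y\mathbf 1),$$

where $\bar y$ is the sample mean of $\beta\omega+e$. It satisfies $\mathbb E\bar y^2\le(2L/n)^2+1/n\to0$.

For large $n$, the entries of $W$ lie in $[0,2/n]$, so its row sums and operator norm are at most $6L/n$. Also, $\mathbb E\sum_{k\le n}|\omega_k|\le4nv/L$. It follows that

$$\mathbb E(\omega^\top We)^2\le\frac{144vL}n,\qquad\mathbb E\Bigl(\sum_{a\ne b}W_{ab}e_ae_b\Bigr)^2\le\frac{24L}n,$$

$$\mathbb E|\mathbf 1^\top W\omega|\le24v,\qquad\mathbb E(\mathbf 1^\top We)^2\le\frac{36L^2}n=O(1).$$

The diagonal part of $e^\top We$ and the term $\bar y^2\mathbf 1^\top W\mathbf 1$ are nonnegative. Therefore

$$\hat\Sigma_n(x_j,x_j)\ge\beta^2\omega^\top W\omega-o_{\mathbb P}(1).$$

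Letters of opposite sign are more than $L$ apart, so every term of $\omega^\top W\omega$ is nonnegative. Each complete wave in the sample contributes at least

$$2\sum_{0\le k\le cL}\frac{L-k}{2n}\ge\frac{cL^2}{2n}.$$

Let $K$ count the waves among the first $\lfloor n/2\rfloor$ words that start after time zero. It is binomial with mean $\lfloor n/2\rfloor v/L^2$. Since $L=O(\sqrt n)$, Chebyshev's inequality gives $K\ge nv/(5L^2)$ with probability at least $1-C/v$, where $C$ depends only on the bandwidth sequence. These words end by time $4L+n/2+4LK$, which is at most $n$ with probability tending to one. On these two events, $\omega^\top W\omega\ge cv/10$.

We may therefore choose $n_j>n_{j-1}$ so large that, in addition, $\varepsilon_{n_j}\le\beta_j/2$ and

$$\mathbb P\bigl(\hat\Sigma_{n_j}(x_j,x_j)\ge c\beta_j^2v_j/20\bigr)\ge1-2C/v_j.\tag{3.6}$$

*Step 3: the critical value.* No observation lies strictly between $x_j$ and $x_{j+1}$. On the event in (3.6), there are observations on both sides of this gap. Every $t\in[x_j+\varepsilon_{n_j},x_{j+1})$ then belongs to a cell $[u_\ell,u_{\ell+1})$ for which $\mathbf 1\{X_k\le u_\ell\}=\mathbf 1\{X_k\le x_j\}$ for all $1\le k\le n_j$. These cells have total length at least $\beta_j/2$.

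The conditional standard deviation of the Gaussian step function defining $\hat Z_{n_j}$ thus has integral at least

$$\tfrac12\beta_j^2\sqrt{cv_j/20}=2^{j-3}\sqrt{c/20}.$$

Lemma 1(b), applied conditionally to a constant sequence, gives $\hat q_{n_j}\ge(1-\alpha)2^{j-5}\sqrt{c/20}$. This proves (b). ∎

**Remark 2 (Vanishing discretization error is not enough).** The example satisfies the hypotheses of [1, Theorem 3] and the dependence assumptions of [1, Proposition 6]. Its Gaussian limit is piecewise constant with bounded variance. Hence the oracle Riemann sums converge to $Z$ along all nonrandom grids that cover $[0,1]$ and have vanishing mesh. This is the additional condition suggested in [1, Remark 3], yet the plug-in quantiles diverge.

The consequence is a loss of power. Translating the second trajectory by $b/\sqrt n$ changes $T_n'$ by at most $|b|$. For every fixed $b$, the plug-in power therefore tends to zero along $(n_j)$. The limiting lower bound $\mathbb P(\sqrt2Z<|b|-\sqrt2q_{1-\alpha})$ on the oracle power tends to one as $|b|\to\infty$.

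## 4. Conclusion

Correct limits on all finite grids and an integrable Gaussian limit do not by themselves justify a Wasserstein test. For the oracle test under a $p$-th moment, the additional rate needed is exactly $\alpha_1(k)=O(k^{-p/(2p-2)})$ for $2\le p<\infty$ and $\alpha_1(k)=o(1/k)$ for $p<2$. For the Bartlett plug-in test with bounded observations and the bandwidths of Theorem 11, it is exactly $O(1/k)$. When the coefficients are summable, a nonzero integrable limit is all that either test requires of the sequence.

Some cases remain open. For bounded observations we identify the critical exponent $1/2$ of the oracle test, but not the behavior at that exponent. For unbounded observations we do not settle the plug-in test at rates that are $O(1/k)$ but not summable. Our plug-in counterexample does not cover bandwidths of larger order than $\sqrt n$. Finally, all thresholds refer to $\alpha_1$, and they may differ for Rosenblatt's strong mixing coefficients.
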